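# A Short Proof of Computability for the Parametric Weighted Branching Simulation Distance of Non-Zeno Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted branching simulation distance measures how closely the transitions of one weighted Kripke structure can be matched by transition sequences of another. Foshammer, Larsen and Mariegaard showed that if the simulating structure is parametric and strongly cost non-zeno, then a finite symbolic iteration produces one expression giving the distance under every parameter valuation. We give a short, self-contained proof that never compares two expressions. It fixes a valuation and proves two bounds that do not depend on it: one on the length of the matching sequences and one on the number of iterations. The proof shows that $|S|\cdot|T|$ iterations suffice, where $S$ and $T$ are the two state sets. It also allows cycles of constant weight zero.

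## 1 Introduction

When a model records time or cost, an implementation seldom reproduces the quantities in its specification exactly. Behavioural distances [2, 9] therefore measure by how much simulation fails. The distance studied here comes from [6]. It lets one transition be answered by a sequence of transitions, and charges the relative error in the total weight.

If some weights are parameters, the distance becomes a function of their values, and one wants a finite description of this function. A symbolic fixed point iteration must then terminate for infinitely many valuations at once. For parametric model checking, [3] obtains termination from a well-quasi-ordering. For the present distance, Foshammer, Larsen and Mariegaard [7, Theorem 4] prove termination when the simulating system is *strongly cost non-zeno*, meaning that the weights of its cycles have a positive lower bound independent of the valuation.

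Theirs is the only earlier proof of this theorem that we know. It puts expressions in a normal form and equips them with a syntactic preorder, whose soundness is stated as a lemma. It then bounds the length of matching sequences relative to that preorder, counts equivalence classes of expressions to find a repeated iterate, and turns the repetition into a fixed point.

In this paper we prove the theorem without the normal form, the preorder or the counting of expressions. To see the idea, consider
$$s\to_3 s' \qquad\text{and}\qquad t\to_2 t,\quad t\to_p t'.$$
The best number of turns around the loop at $t$ depends on $p$, but an upper bound on that number need not. The same holds for the number of iterations. So it is enough to prove both bounds for systems *without* parameters, and to observe that they are the same for all valuations.

Both ingredients have precedents. The length bound uses the cycle deletion idea of the non-parametric Lemmas 1 and 2 of [7]. The iteration bound applies the classical refinement argument for simulation to one threshold at a time, much as Fahrenberg, Legay and Quaas [5, Section 4] do for the point-wise distance. More generally, $n$ polynomial equations are known to converge in $n$ iterations over a class of semirings that includes $([0,\infty],\min,\max)$; see [4] and [1, Theorem 1.2]. Our contribution is the observation that the elementary threshold argument makes the syntactic part of [7] unnecessary. None of the cited results is used in the proofs.

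Section 2 fixes notation. Section 3 proves the two bounds for weighted systems, Section 4 deduces the parametric theorem, and Section 5 concludes.

## 2 Preliminaries

**Definition 1 (Weighted Kripke Structure).** A *weighted Kripke structure* (WKS) consists of a finite set $S$ of states, a labelling $\mathcal L$ of the states by sets of atomic propositions, and a finite set of transitions $s\to_w s'$ with $s,s'\in S$ and $w\in\mathbb Q_{\ge0}$.

A *sequence from $t$* has the form
$$\pi=(t=t_0\to_{u_1}t_1\to_{u_2}\cdots\to_{u_m}t_m),\qquad m\ge 0 .$$
Its *length* is $m$, its *weight* is $\operatorname{wt}(\pi)=u_1+\dots+u_m$, and its *intermediate states* are the $t_i$ with $0<i<m$. A *cycle* is a sequence with $m\geq1$ and $t_m=t_0$.

**Definition 2 (Gap).** A number $\mu>0$ is a *gap* of a WKS if every cycle has weight either $0$ or at least $\mu$.

Every WKS has a gap: take its least positive transition weight, or $1$ if there is none.

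The *deviation* of $x\geq 0$ from $w>0$ is $\delta_w(x)=|x/w-1|$. For $w=0$ we put $\delta_0(0)=0$ and $\delta_0(x)=\infty$ for $x>0$. In both cases, for finite $\varepsilon\geq 0$, the inequality $\delta_w(x)\le\varepsilon$ is the matching condition $x\in[w(1-\varepsilon),w(1+\varepsilon)]$ of [6, 7]. We need one property:
$$0\le x\le y\ \text{ and }\ y>2w\quad\Longrightarrow\quad \delta_w(x)\le\delta_w(y).\tag{1}$$
For $w>0$ this holds because $|x-w|\le\max\{w,y-w\}=y-w$. For $w=0$ it holds because $\delta_0(y)=\infty$.

## 3 The Distance for WKSs

Fix two WKSs $\mathcal K$ and $\mathcal K'$, possibly equal, with state sets $S$ and $T$. Functions $d:S\times T\to[0,\infty]$ are ordered pointwise, and $\mathbf 0$ is the zero function.

**Definition 3 (Weighted Branching Simulation Distance [7]).** Let $e=(s\to_w s')$ be a transition of $\mathcal K$, and let $\pi$ be a sequence of $\mathcal K'$ with states $t_0,\dots,t_m$. The *cost* of answering $e$ by $\pi$ is
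$$c_d(e,\pi)=\max\bigl\{\delta_w(\operatorname{wt}(\pi)),\ d(s',t_m),\ d(s,t_1),\dots,d(s,t_{m-1})\bigr\}.$$
With the convention $\max\emptyset=0$, define the monotone operator
$$\mathcal F(d)(s,t)=\begin{cases}\infty&\text{if }\mathcal L(s)\ne\mathcal L(t),\\[2pt] \displaystyle\max_{e\text{ from }s}\ \inf_{\pi\text{ from }t}\ c_d(e,\pi)&\text{otherwise.}\end{cases}$$
The *distance* is the least fixed point of $\mathcal F$.

We first show that the infimum is a minimum over finitely many sequences.

**Lemma 1.** *Let $\mu$ be a gap of $\mathcal K'$, let $e$ be a transition of $\mathcal K$ of weight $w$, and put*
$$N_w=\bigl(\lfloor 2w/\mu\rfloor+1\bigr)\,|T| .$$
*For all $d$ and $t$, the infimum of $c_d(e,\pi)$ over the sequences $\pi$ from $t$ is attained by a sequence of length at most $N_w$.*

*Proof.* There are finitely many sequences of length at most $N_w$, so it suffices to shorten any longer sequence $\pi$ without increasing its cost. Split the first $N_w$ transitions of $\pi$ into $\lfloor 2w/\mu\rfloor+1$ blocks of $|T|$ consecutive transitions. Each block repeats a state, so we can choose a cycle in each. Deleting one of these cycles keeps the first and last states of $\pi$ and creates no new intermediate state. Hence only the deviation has to be checked.

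If one of the cycles has weight $0$, deleting it leaves the deviation unchanged. Otherwise $\operatorname{wt}(\pi)\ge(\lfloor 2w/\mu\rfloor+1)\mu>2w$, and by (1) deleting any one of them does not increase the deviation. ∎

The second bound does not involve the weights at all.

**Lemma 2.** *For $n=|S|\cdot|T|$, the function $\mathcal F^n(\mathbf 0)$ is the least fixed point of $\mathcal F$.*

*Proof.* Put $d_k=\mathcal F^k(\mathbf 0)$. By monotonicity, $d_0\le d_1\le\cdots$ and each $d_k$ lies below every fixed point. It remains to show that $d_n=d_{n+1}$.

Fix a real $\varepsilon>0$ and let $R_k=\{(s,t)\mid d_k(s,t)<\varepsilon\}$. By Definition 3, $(s,t)\in R_{k+1}$ if and only if $\mathcal L(s)=\mathcal L(t)$ and for every $s\to_w s'$ there is a sequence $\pi$ from $t$, with states $t_0,\dots,t_m$, such that
$$\delta_w(\operatorname{wt}(\pi))<\varepsilon,\qquad (s',t_m)\in R_k,\qquad (s,t_i)\in R_k\ \text{ for }0<i<m .$$
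Thus $R_{k+1}$ is obtained from $R_k$ by a rule that does not depend on $k$. The chain $R_0\supseteq R_1\supseteq\cdots$ is therefore constant as soon as two consecutive terms agree. Since $|R_0|=n$, the first $n+1$ inclusions cannot all be strict, so $R_n=R_{n+1}$.

This holds for every $\varepsilon$. If $d_n(s,t)<d_{n+1}(s,t)$ for some pair, an $\varepsilon$ strictly between these two values would give $R_n\neq R_{n+1}$. Hence $d_n=d_{n+1}$. ∎

In particular the distance between WKSs is computable, which is Theorem 2 of [7]. It is obtained by $n$ rounds of finite minima and maxima over $\mathbb Q_{\geq0}\cup\{\infty\}$.

## 4 The Distance for Parametric WKSs

Let $\mathcal P$ be a finite set of parameters. A *valuation* is a map $v:\mathcal P\to\mathbb Q_{\ge0}$.

**Definition 4 (Parametric Weighted Kripke Structure).** A *parametric WKS* (PWKS) $\mathcal K_{\mathcal P}$ is defined like a WKS, but with weights in $\mathcal P\cup\mathbb Q_{\ge0}$. Replacing each parameter $p$ by $v(p)$ gives a WKS $\mathcal K_{\mathcal P}^v$. A *uniform gap* of $\mathcal K_{\mathcal P}$ is a number that is a gap of $\mathcal K_{\mathcal P}^v$ for every $v$.

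The strong cost non-zeno hypothesis of [7] asks for a $w_{\min}>0$ such that all cycles weigh at least $w_{\min}$ under all valuations. Such a $w_{\min}$ is a uniform gap.

Fix a WKS $\mathcal K$ with state set $S$ and a PWKS $\mathcal K_{\mathcal P}$ with state set $T$. Let $\mathcal F_v$ be the operator of Definition 3 for $\mathcal K$ and $\mathcal K^v_{\mathcal P}$. The parametric operator of [7] acts on families $(d_v)_v$, ordered componentwise, by $(d_v)_v\mapsto(\mathcal F_v(d_v))_v$. Its least fixed point is the *parametric distance* $d_{\min}$. Thus $d_{\min}(s,t)(v)$ is the value at $(s,t)$ of the least fixed point of $\mathcal F_v$.

As in [7], *expressions* are generated by
$$E::=\infty\ \mid\ \delta_w(\ell)\ \mid\ \mathtt{MIN}\{E,\dots,E\}\ \mid\ \mathtt{MAX}\{E,\dots,E\},$$
where the lists are finite, $\ell=\sum_{p\in\mathcal P}a_p\,p+b$, $a_p\in\mathbb N$ and $b,w\in\mathbb Q_{\ge0}$. The weight of a sequence of $\mathcal K_{\mathcal P}$ is such a form $\ell$. We write $[\![E]\!](v)$ for the value of $E$ under $v$. Both $0$ and the empty $\mathtt{MAX}$ stand for $\delta_1(1)$.

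**Definition 5 (Symbolic Iterator).** Let $\mu$ be a uniform gap of $\mathcal K_{\mathcal P}$, and let $N_w$ be as in Lemma 1. For a table $D$ of expressions indexed by $S\times T$, put $\mathcal F_{\mathcal E}(D)(s,t)=\infty$ if $\mathcal L(s)\neq\mathcal L(t)$. Otherwise put
$$\mathcal F_{\mathcal E}(D)(s,t)=\mathop{\mathtt{MAX}}_{s\to_w s'}\ \mathop{\mathtt{MIN}}_{\pi}\ \mathtt{MAX}\bigl\{\delta_w(\operatorname{wt}(\pi)),\,D(s',t_m),\,D(s,t_1),\dots,D(s,t_{m-1})\bigr\},$$
where $\pi$ ranges over the sequences $t=t_0\to\cdots\to t_m$ of $\mathcal K_{\mathcal P}$ with $m\le N_w$. Let $D^0$ be the table whose entries are all $0$.

All index sets here are finite, so $\mathcal F_{\mathcal E}(D)$ can be computed from $D$.

**Theorem 1 (Computability).** *Suppose that $\mathcal K_{\mathcal P}$ has a uniform gap, as it does when it is strongly cost non-zeno. Let $n=|S|\cdot|T|$. Then for all $s\in S$, all $t\in T$ and all valuations $v$,*
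$$[\![\mathcal F_{\mathcal E}^{\,n}(D^0)(s,t)]\!](v)=d_{\min}(s,t)(v).$$

*Proof.* Fix $v$. Evaluating Definition 5 at $v$ gives the formula for $\mathcal F_v$ with each infimum restricted to sequences of length at most $N_w$. By Lemma 1, applied to $\mathcal K^v_{\mathcal P}$, this restriction changes nothing. So for every table $D$,
$$[\![\mathcal F_{\mathcal E}(D)]\!](v)=\mathcal F_v\bigl([\![D]\!](v)\bigr).\tag{2}$$
Applying (2) $n$ times gives $[\![\mathcal F_{\mathcal E}^{\,n}(D^0)]\!](v)=\mathcal F_v^{\,n}(\mathbf 0)$. By Lemma 2, this is the least fixed point of $\mathcal F_v$. ∎

This proves Theorem 4 of [7] with an explicit $n$. The iterator used there differs from Definition 5 in two ways, neither of which affects (2):

- It cuts off sequences at a length $N\ge(2W/w_{\min}+1)|T|$, where $W$ is the largest weight leaving $s$. With $\mu=w_{\min}$ we have $N\geq N_w$, so Lemma 1 still applies.
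- It rewrites each expression as a $\mathtt{MIN}$ of $\mathtt{MAX}$'s by distributivity, which preserves values.

The gap need not be supplied as input. If a uniform gap exists, then every cycle containing a parameter also contains a positive constant weight, since otherwise its weight could be made positive and arbitrarily small. Hence the least positive constant weight of $\mathcal K_{\mathcal P}$, or $1$ if there is none, is a uniform gap.

**Example 1.** Consider the systems $s\to_w s'$ and $t\to_x t$, $t\to_y t'$, where $\mathcal L(s)=\mathcal L(t)\ne\mathcal L(s')=\mathcal L(t')$. Every fixed point $d$ has $d(s',t')=0$ and $d(s',t)=\infty$. The equation for $z=d(s,t)$ is therefore
$$z=\min\Bigl\{\delta_w(y),\ \inf_{j\ge1}\max\{\delta_w(jx+y),z\}\Bigr\},$$
and its least solution is $\inf_{j\ge0}\delta_w(jx+y)$.

The system of the introduction has $(w,x,y)=(3,2,p)$ and uniform gap $2$. Each term with $j\ge2$ is at least as large as the term with $j=1$. So the distance is $\mathtt{MIN}\{\delta_3(p),\delta_3(p+2)\}$, which vanishes exactly at $p=1$ and $p=3$.

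**Example 2.** The hypothesis of Theorem 1 cannot simply be dropped. Take $(w,x,y)=(1,p,0)$ in Example 1. The distance is $\inf_{j\geq0}|jp-1|$, whose zero set is $\{1,\frac12,\frac13,\dots\}$.

The zero set of an expression in the single parameter $p$ is either finite or all of $\mathbb Q_{\ge0}$. Indeed, this is true of $\infty$ and of each $\delta_w(\ell)$, and $\mathtt{MIN}$ and $\mathtt{MAX}$ act on zero sets as finite union and intersection. Hence no expression represents this distance.

## 5 Conclusion and Future Work

For a PWKS with a uniform gap, and in particular for a strongly cost non-zeno one, computability of the parametric distance follows from two elementary lemmas about ordinary WKSs. The hypothesis on cycles serves only to make each symbolic step finite. The number of steps can always be taken to be $|S|\cdot|T|$, so the algorithm needs no equivalence test to decide when to stop.

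This does not give a polynomial-time algorithm, because a single step may range over very many sequences. It would be interesting to know how small an expression for the distance can be made, and which richer class of expressions covers systems such as the one in Example 2.
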